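# Counter Indicator Conditions for ReLU RNNs of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

El-Naggar et al. showed that a single ReLU cell accepts the semi-Dyck-1 language exactly when its weights satisfy three Counter Indicator Conditions (CICs). In this paper, we extend their theorem to any number of cells in three settings. If the recurrent matrix has norm at most 1, recognising the language with a margin, through any readout, forces all three CICs along some direction of the state space. If the recurrent matrix is non-negative and irreducible, we determine all networks that accept the language with unbounded activations. If it is diagonal, a feedforward readout can recognise the language if and only if one of the cells satisfies the original CICs. Counterexamples and an undecidability result delimit these theorems.

## 1 Introduction

Counting brackets is a basic test of whether a Recurrent Neural Network (RNN) behaves systematically. Networks of Rectified Linear Units (ReLUs) can be configured to pass it [Weiss et al., 2018]. To assess a trained network, we also need to know which weights every correct network must have.

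El-Naggar et al. [2023a, Theorem 8] answer this for one cell. A cell with recurrent weight $U$ and input weights $a,b$ for the two brackets accepts the semi-Dyck-1 language if and only if $a=-b$, $a>0$ and $U=1$. A wider network has more options. It can spread the count over many cells, switch cells on and off, or leave part of the work to its output layers.

In this paper, we show that the conditions nevertheless persist in three large classes of networks. Our contributions are:

- A proof that vector CICs are necessary whenever the recurrent matrix has norm at most 1, with converses (Theorem 5 and Proposition 9). This includes all orthogonal ReLU RNNs.
- Three explicit conditions that are necessary and sufficient for strongly connected excitatory networks with unbounded activations (Theorem 10).
- A proof that the original CICs are necessary and sufficient for independent cells followed by a feedforward readout (Theorem 13). The single-cell theorem is a special case.
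- Limits to further extension: the norm bound 1 is optimal, and dropping any one hypothesis of Theorem 10 makes acceptance undecidable (Section 4).

## 2 Related Work

The closest result is the theorem of El-Naggar et al. [2023a] stated above. El-Naggar et al. [2023b] prove its analogue for one linear cell by deriving equations from short strings. We use two of those strings in the last step of Theorem 10. We know of no earlier characterisation of this kind for several ReLU cells.

Work on wider networks mostly concerns expressive power [Siegelmann and Sontag, 1992, Weiss et al., 2018, Šíma, 2020]. Rodriguez et al. [1999] describe counters that contract on one token and expand on the other, and Example 17 uses their mechanism. The role of the eigenvalue 1 in linear integrators is classical [Seung, 1996], and strictly contracting RNNs forget their past [Miller and Hardt, 2019]. Our classes include identity and orthogonal recurrences [Le et al., 2015, Henaff et al., 2016] and single-layer independently recurrent networks [Li et al., 2018].

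Our tools are the theorem of Kohlberg [1980] on invariant half-lines, Perron–Frobenius theory, and the finiteness of the VC dimension of definable families, applied to neural networks by Macintyre and Sontag [1993]. Chen et al. [2018] prove undecidability results for general ReLU RNNs. Bollig [2026] obtains such results from probabilistic automata, as we do for our restricted classes.

## 3 Formalising Counting Behaviour in Multi-Cell ReLU RNNs

In this section, we first state the CICs for vectors and then treat the three classes in turn.

### 3.1 Counters and Networks

Inequalities between vectors or matrices are entrywise, as is $z^+=\max(0,z)$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm.

**Definition 1** (semi-Dyck-1 language). *The counter value of a string on $\{\langle,\rangle\}$ is given by $c(\varepsilon)=0$, $c(x\langle)=c(x)+1$ and $c(x\rangle)=\max(0,c(x)-1)$. The semi-Dyck-1 language is $L=\{x: c(x)=0\}$.*

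A string is *balanced* if it has equally many brackets of each kind. The Dyck-1 strings are the balanced strings in $L$.

**Definition 2** (ReLU RNN). *A ReLU RNN with $d$ cells is a triple $\mathcal R=(U,a,b)$ with $U\in\mathbb R^{d\times d}$ and $a,b\in\mathbb R^d$. Its updates are*
$$F_\langle(h)=(Uh+a)^+,\qquad F_\rangle(h)=(Uh+b)^+.$$
*We write $F_x$ for their composition along a string $x$, and $h(x)=F_x(0)$.*

Embeddings and biases are absorbed into $a$ and $b$. The vector to which $(\cdot)^+$ is applied is the *preactivation*, and a cell is *clipped* when its preactivation is negative.

**Definition 3** (Acceptance and separation). *$\mathcal R$ accepts $L$ if $L=\{x:h(x)=0\}$. It separates $L$ if there is $\delta>0$ with $\|h(x)-h(y)\|\ge\delta$ for all $x\in L$ and $y\notin L$. It is unbounded if $\sup_x\|h(x)\|=\infty$.*

For $d=1$, this is the notion of acceptance of El-Naggar et al. [2023a]. Separation holds whenever some Lipschitz readout classifies all strings with a positive margin.

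**Definition 4** (Counting ReLU RNN). *An indicator of $\mathcal R$ is a vector $\ell$ such that:*

1. $\ell\cdot a=-\ell\cdot b$
2. $\ell\cdot a>0$
3. $U^\top\ell=\ell$

*$\mathcal R$ is Counting if it has an indicator $\ell\ge0$.*

For $d=1$, being Counting means satisfying the original CICs. For rational weights, it can be checked by linear programming.

### 3.2 Non-Expansive ReLU RNNs as Counters

We call $\mathcal R$ *non-expansive* if $\|DUD^{-1}\|\le1$ for some positive diagonal matrix $D$. There is no restriction on the signs of the weights. Our main result is the following.

**Theorem 5.** *Let $\mathcal R$ be a non-expansive ReLU RNN of any width.*

*(a) If $\mathcal R$ separates $L$, then it has an indicator.*

*(b) If $h$ is bounded on $L$, the following assertions are equivalent, and they hold whenever $\mathcal R$ separates $L$:*

- *$\mathcal R$ is Counting,*
- *$\ell\cdot h(x)-c(x)$ is bounded over all strings $x$, for some vector $\ell$,*
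- *$\|h(x)\|\to\infty$ as $c(x)\to\infty$.*

*(c) $\mathcal R$ both accepts and separates $L$ if and only if it is Counting and $h$ vanishes on $L$. In that case, some indicator $\ell\ge0$ satisfies $\ell\cdot h(x)=c(x)$ for all $x$.*

Replacing $(U,a,b)$ by $(DUD^{-1},Da,Db)$ multiplies every state by $D$ and affects none of these assertions. We may therefore assume $\|U\|\le1$.

In that case $U$ and $U^\top$ have the same fixed vectors. Indeed, if $Uv=v$, then $v\cdot U^\top v=\|v\|^2$ and $\|U^\top v\|\le\|v\|$, so $U^\top v=v$. The converse is symmetric. We write
$$C=\{v\ge0: Uv=v\}.$$
The proof of Theorem 5 rests on three lemmas.

**Lemma 6.** *In any ReLU RNN, an indicator $\ell\ge0$ with $\ell\cdot a=1$ satisfies, for all $x$,*
$$c(x)\le \ell\cdot h(x)\le c(x)+\sup_{y\in L}\ell\cdot h(y).$$

*Proof.* Since $z^+\ge z$, an opening bracket increases $\ell\cdot h$ by at least 1, and a closing bracket decreases it by at most 1. Also $\ell\cdot h\ge0$, so the lower bound follows by induction. For the upper bound, the string $y=x\rangle^{c(x)}$ is in $L$ and $\ell\cdot h(y)\ge\ell\cdot h(x)-c(x)$. □

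**Lemma 7.** *Suppose $\|U\|\le1$ and $\mathcal R$ separates $L$. For each radius $r$ there is $N$ such that the strings whose states lie in any one ball of radius $r$ have at most $N$ different counter values.*

*Proof.* If $c(x)<c(y)$, appending $\rangle^{c(x)}$ takes $x$ into $L$ and leaves $y$ outside. The updates are 1-Lipschitz, so $\|h(x)-h(y)\|\ge\delta$. The number of points in a ball with pairwise distances at least $\delta$ is bounded in terms of $r$, $\delta$ and $d$. □

For the third lemma, we use the theorem of Kohlberg [1980]: if $F:\mathbb R^d\to\mathbb R^d$ is 1-Lipschitz and piecewise affine with finitely many pieces, then there are $q,\chi\in\mathbb R^d$ such that
$$F(q+t\chi)=q+(t+1)\chi\quad\text{for all real }t\ge0.\tag{1}$$

**Lemma 8.** *Suppose $\|U\|\le1$, and let $p$ be a sufficiently large prime. Let $w$ be a string of length $p$, and $s$ the sum of its $p$ input vectors. If $q,\chi$ satisfy (1) for $F_w$, then*
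$$\chi\in C,\qquad \chi\cdot\chi=\chi\cdot s,\qquad v\cdot\chi\ge v\cdot s\ \text{ for all }v\in C.$$

*Proof.* The values of $F_w$ are non-negative, so (1) gives $\chi\ge0$. Put $\varphi(h)=(Uh)^+$. As $t\to\infty$, the state reached from $q+t\chi$ after $j\le p$ tokens is $t\varphi^j(\chi)+O(1)$. Hence $\varphi^p(\chi)=\chi$.

We have $\|\varphi(h)\|\le\|Uh\|\le\|h\|$, and the first inequality is strict unless $Uh\ge0$. No norm is lost along the orbit of $\chi$, so $\varphi^j(\chi)=U^j\chi$ for $j\le p$. In particular, $U^p\chi=\chi$. For all but finitely many primes $p$, no eigenvalue of $U$ is a primitive $p$-th root of unity. Then $I+U+\dots+U^{p-1}$ is invertible, and so $U\chi=\chi$.

For $v\in C$ we have $U^\top v=v$ and $v\geq0$, which give
$$v\cdot F_w(h)\ge v\cdot h+v\cdot s.\tag{2}$$
Taking $h=q+t\chi$ yields $v\cdot\chi\ge v\cdot s$. Finally, every preactivation in the run from $q+t\chi$ is $t\chi+O(1)$. For large $t$, no cell in the support of $\chi$ is clipped, so (2) is an equality for $v=\chi$. □

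*Proof of Theorem 5.* For a large prime $p$, put
$$w_1=\langle\,(\langle\rangle)^{(p-1)/2},\qquad w_2=\langle^3(\langle\rangle)^{(p-3)/2}.$$
Then $c(w_1^nw_2^m)=n+3m$. Let $s_i,q_i,\chi_i$ be the vectors of Lemma 8 for $w_i$, and put $e=a+b$.

**(a)** Suppose that $\mathcal R$ separates $L$ and has no indicator. Every fixed vector $v$ with $v\cdot e=0$ then has $v\cdot a=0$, since otherwise $v$ or $-v$ would be an indicator. Hence there is a real $\tau$ such that $v\cdot a=\tau\,v\cdot e$ for all fixed vectors $v$. For such vectors, $v\cdot s_i=\lambda_i\,v\cdot e$, where
$$\lambda_1=\tau+\frac{p-1}2,\qquad \lambda_2=3\tau+\frac{p-3}2=3\lambda_1-p.$$
Take $p$ large enough for both numbers to be positive.

We first show that $w_1$ and $w_2$ move the state in the same direction. Put $u_i=\chi_i/\lambda_i$. Lemma 8 gives $u_i\cdot u_i=u_i\cdot e$ and $u_1\cdot u_2\ge u_i\cdot e$ for $i=1,2$. Therefore
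$$\|u_1-u_2\|^2=u_1\cdot e+u_2\cdot e-2\,u_1\cdot u_2\le0.$$
Write $u$ for the common value of $u_1$ and $u_2$. By (1), $F_{w_i}$ maps $q_i+tu$ to $q_i+(t+\lambda_i)u$ for all $t\ge0$.

Now compare the run on $w_1^n$ with the run from $q_1$, and the subsequent run on $w_2^m$ with the run from $q_2+n\lambda_1u$. Since the updates are 1-Lipschitz,
$$\|h(w_1^nw_2^m)-(n\lambda_1+m\lambda_2)u\|\le2\|q_1\|+2\|q_2\|.$$

Given $T>0$, let $m$ range over the integers in $[0,T/\lambda_2]$, and put $n=\lfloor(T-m\lambda_2)/\lambda_1\rfloor$. All the resulting states lie in a ball around $Tu$ whose radius does not depend on $T$. Their counter values are
$$n+3m=\lfloor (T+mp)/\lambda_1\rfloor.$$
The number of different such values tends to infinity with $T$. This contradicts Lemma 7.

**(b)** The first assertion implies the second by Lemma 6, and the second clearly implies the third. Separation implies the third by Lemma 7.

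It remains to show that the third assertion fails if $\mathcal R$ is not Counting. For $v\in C$ we have $v\cdot h((\langle\rangle)^m)\ge m\,v\cdot e$. Since $h$ is bounded on $L$, this forces $v\cdot e\le0$.

The polyhedral cone $C$ has finitely many generators. None is an indicator, so each satisfies either $v\cdot e<0$, or $v\cdot e=0$ and $v\cdot a\le0$. For large $p$, it follows that
$$v\cdot s_1=v\cdot a+\frac{p-1}2\,v\cdot e\le0$$
for every generator, and hence for all $v\in C$. Lemma 8 now gives $\chi_1\cdot\chi_1=\chi_1\cdot s_1\le0$. Thus $q_1$ is a fixed point of $F_{w_1}$, and $\|h(w_1^n)\|\le2\|q_1\|$ although $c(w_1^n)=n$.

**(c)** If $\mathcal R$ accepts and separates $L$, it is Counting by (b). Conversely, suppose that it is Counting and $h$ vanishes on $L$. After scaling the indicator, Lemma 6 gives $\ell\cdot h(x)=c(x)$. This implies both acceptance and separation. □

Together with two strict inequalities on the weights, the CICs are also sufficient for separation.

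**Proposition 9.** *Suppose $\|U\|\le1$, and let $v\ge0$ be an indicator of norm 1. Let $\kappa$ be the norm of $U$ on $v^\perp$, and suppose $\kappa<1$. Let $\mu$ be the least positive entry of $v$, and put*
$$\gamma=v\cdot a,\qquad B=\frac{\max(\|a-\gamma v\|,\|b+\gamma v\|)}{1-\kappa},\qquad E=B+\frac B\mu.$$
*Then $0\le v\cdot h(x)-\gamma c(x)\le E$ for all $x$. In particular, if $E<\gamma$, a linear threshold recognises $L$ with a margin.*

*Proof.* The lower bound follows from Lemma 6. Along a run, put $y_t=v\cdot h_t$. We prove the upper bound by induction, together with $\|h_t-y_tv\|\le B$.

The matrix $U$ fixes $v$ and preserves $v^\perp$. The preactivation at time $t$ is therefore $rv+f$, where $r=y_{t-1}\pm\gamma$, $f\perp v$ and $\|f\|\le\kappa B+(1-\kappa)B=B$. Hence $\|h_t-r^+v\|\le B$. This gives $\|h_t-y_tv\|\le B$ and $y_t\le r^++B$.

If $r<B/\mu$, then $y_t\le E$. Otherwise no cell in the support of $v$ is clipped, so $y_t=r$ and the error does not increase. □

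### 3.3 Excitatory ReLU RNNs as Counters

We call $\mathcal R$ *excitatory* if $U\ge0$. We call it *strongly connected* if every cell reaches every cell along a non-empty path of non-zero recurrent weights. If both hold, the spectral radius $\rho$ of $U$ is positive, and there are vectors $v,\ell$ with positive entries such that $Uv=\rho v$ and $U^\top\ell=\rho\ell$ [Seneta, 1981]. Strong connectivity also implies that a non-zero, non-negative fixed vector of $U$ or $U^\top$ has no zero entry.

For these networks, we need to assume neither a norm bound nor a margin.

**Theorem 10.** *For all strongly connected excitatory ReLU RNNs $\mathcal R$, the following assertions are equivalent:*

*(i) The weights satisfy the three conditions*
$$b=-Ua,\qquad 0\ne a\ge0,\qquad U^2b=b.$$

*(ii) Some vector $\ell$ with positive entries satisfies $\ell\cdot h(x)=c(x)$ for all $x$.*

*(iii) $\mathcal R$ accepts $L$ and is unbounded.*

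*If $\rho\le1$ or $a\ge b$, then unboundedness can be omitted from (iii).*

For example, $U=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $a=(1,0)$, $b=(0,-1)$ satisfies (i), although $a\ne-b$ and neither cell has a self-connection. We first show that large counts need large states.

**Lemma 11.** *Let $\mathcal R$ be strongly connected and excitatory, and suppose that it accepts $L$. If $\rho\le1$, then $\|h(x)\|\to\infty$ as $c(x)\to\infty$. If $a\ge b$, then $\mathcal R$ is unbounded.*

*Proof.* The updates are monotone. The strings $\langle$ and $\langle\rangle$ give $a^+\ne0$ and $b\le-Ua^+$. As $U$ has no zero column, $b\le0$ and $b\ne0$.

Let $y\ge0$ satisfy $F_\rangle(y)\le y$. Its iterates under $F_\rangle$ decrease to a fixed point $q$, and $q\le Uq$. We claim that if $q=0$, then $c$ is bounded on $\{x:h(x)\le y\}$.

On small non-negative vectors, $F_\rangle$ agrees with the matrix $V$ obtained from $U$ by zeroing the rows with $b_i<0$. Choose $m$ such that this holds on all non-negative vectors below $F_\rangle^m(y)$. If $h(x)\le y$, then $h(x\rangle^{m+j})=V^jh(x\rangle^m)$ for all $j\ge0$. This vanishes for large $j$, and hence for $j=d$, because $\ker V^j\subseteq\ker V^d$. So $c(x)\le m+d$, which proves the claim.

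- Suppose $\rho\le1$, and take $y=tv$ for any $t>0$. From $q\le Uq$ and $\ell\cdot Uq\le\ell\cdot q$, we get $Uq=q$. If $q\ne0$, then $q$ has no zero entry, so $q=Uq+b$ and $b=0$. This is false, so $q=0$. By the claim, $c$ is bounded wherever $h$ is bounded.
- Suppose $a\ge b$ and $\mathcal R$ is bounded. The states $h(\langle^n)$ increase to a fixed point $y$ of $F_\langle$, and $F_\rangle(y)\le y$. Since $Uy+a\le y$ and $Uq\ge q$, we have $F_\langle(y-q)\le y-q$. By induction, $h(\langle^n)\le y-q$ for all $n$, which forces $q=0$. The claim then bounds $c(\langle^n)=n$, a contradiction. □

*Proof of Theorem 10.* Assume (i). Put $u=Ua$, so that $0\ne u\ge0$ and $U^2u=u$. Pairing the last equation with the Perron vector $\ell$ gives $\rho=1$. Define
$$z_n=\lceil n/2\rceil u+\lfloor n/2\rfloor Uu.$$
Then $z_{n+1}=Uz_n+u$ and $U^2z_n=z_n$. We prove $Uh(x)=z_{c(x)}$ by induction, writing $n=c(x)$.

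- An opening bracket gives the state $z_n+a$, whose image under $U$ is $z_{n+1}$.
- If $n\ge1$, a closing bracket gives $z_n-u=Uz_{n-1}\ge0$, whose image is $z_{n-1}$.
- If $n=0$, a closing bracket gives $(-u)^+=0$.

Hence $\ell\cdot h(x)=\ell\cdot Uh(x)=c(x)\,\ell\cdot a$, and (ii) follows by scaling $\ell$. Clearly (ii) implies (iii).

Assume (iii). Each token takes $\ell\cdot h$ to at least $\rho\,\ell\cdot h-K$, for a constant $K$. If $\rho>1$, unboundedness gives a non-zero state $h(x)$ from which $\ell\cdot h$ never decreases. This contradicts $h(x\rangle^{c(x)})=0$, so $\rho\le1$.

By the Cauchy–Schwarz inequality, $(Uz)_i^2\le\rho v_i\sum_jU_{ij}z_j^2/v_j$ for all $z$. Therefore
$$\sum_i\frac{\ell_i}{v_i}(Uz)_i^2\le\rho^2\sum_j\frac{\ell_j}{v_j}z_j^2,$$
and $\mathcal R$ is non-expansive. By Lemma 11 and Theorem 5(b), it has an indicator $\ell'\ge0$, which has no zero entry. Using $b\le-Ua^+$, we obtain
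$$\ell'\cdot a=-\ell'\cdot b\ge\ell'\cdot Ua^+=\ell'\cdot a^+\ge\ell'\cdot a.$$
Equality holds throughout, so $a=a^+\ne0$ and $b=-Ua$.

It follows that $h(\langle\langle\rangle)=U^2a$. Acceptance of $\langle\langle\rangle\rangle$ then gives $U^3a-Ua\le0$. This vector is orthogonal to $\ell'$, so it is zero. Hence $U^2b=b$, which completes (i).

The last sentence of the theorem follows from Lemma 11. □

### 3.4 Independent Cells with a Readout

For diagonal $U$, we can allow weights of any sign and size, and readouts with no margin. Some restriction on the readout is unavoidable, because the state of the single cell $(U,a,b)=(1/3,1,2)$ determines the whole input.

**Definition 12** (Tame set). *A set $A\subseteq\mathbb R^d$ is tame if its translates have finite VC dimension. That is, for some $N$ there are no vectors $f_1,\dots,f_N$ and $g_q$, $q\in\{0,1\}^N$, such that $f_i+g_q\in A$ exactly when $q_i=0$.*

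The real field with exponentiation is o-minimal [Wilkie, 1996], and definable families in o-minimal structures have finite VC dimension [Laskowski, 1992]. So every finite feedforward network with ReLU, sigmoid, tanh or softmax layers, followed by a threshold or a zero test, defines a tame set.

**Theorem 13.** *For all ReLU RNNs with diagonal $U$, the following assertions are equivalent:*

- *some cell $i$ satisfies $a_i=-b_i$, $a_i>0$ and $U_{ii}=1$,*
- *for some tame set $A$, we have $h(x)\in A\iff x\in L$ for all strings $x$,*
- *for some tame set $A$, we have $h(x)\in A\iff x\in L$ for all balanced strings $x$.*

By the third assertion, such a cell is also necessary for recognising Dyck-1.

Put $\sigma_0=\langle$ and $\sigma_1=\rangle$. For bits $p,r$, define
$$G(p,r)=\langle\,\sigma_p\,\sigma_r\,\sigma_{1-r}\,\sigma_{1-p}\,\rangle.$$
Along this string, the excess of opening brackets is $1,\ 2-2p,\ 3-2p-2r,\ 2-2p,\ 1,\ 0$. It becomes negative exactly when $p=r=1$. For $1\le i\le N$ and $q\in\{0,1\}^N$, let
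$$z(i,q)=G(p_1,q_1)\cdots G(p_N,q_N),$$
where $p_i=1$ and all other $p_j$ are 0. This string is balanced, and it is a Dyck-1 string if and only if $q_i=0$.

**Lemma 14.** *Suppose that $U$ is diagonal and no cell satisfies the CICs. For each $N$ there are Dyck-1 strings $u,s$ and vectors $f_i,g_q$ such that $h(u\,z(i,q)\,s)=f_i+g_q$ for all $i,q$.*

*Proof.* Take $u=\langle^n\rangle^n(\langle\rangle)^{n^2}$ and $s=(\langle\rangle)^m\langle^m\rangle^m$. We choose $m$ large in terms of $N$ and the weights, and then choose $n$ large.

The token at each position of $z(i,q)$ is a function of $i$ alone or of $q$ alone. A cell that is never clipped after $u$ therefore ends with a value of the required form. So does a cell whose final value does not depend on $(i,q)$. We show that every cell is of one of these two kinds.

Write $U,a,b$ for the scalar weights of the cell, and put $M=\max(a,b)$ and $\mu=\min(a,b)$. If $M\le0$, the cell is always 0. Assume $M>0$.

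- **$U>1$.** Once $h\ge|\mu|/(U-1)$, the cell never decreases and is never clipped. The run of $n$ tokens of weight $M$ in $u$ reaches this level.
- **$U=1$ and $a+b\ge0$.** If $a+b>0$, the value after $u$ is at least $n^2(a+b)$. If $a+b=0$, failure of the CICs gives $b>0$, and the value is at least $nb$. For large $n$, there is no clipping in the remaining $6N+4m$ steps.
- **$U=1$ and $a+b<0$.** The string $\langle\rangle$ maps $h$ to $\max(h+a+b,b^+)$. The value after $\langle^n\rangle^n$ is at most $2nM$, so for large $n$ the value after $u$ is $b^+$. After $z(i,q)$ it is at most $(6N+1)M$, and $(\langle\rangle)^m$ resets it to $b^+$.
- **$0\le U<1$.** If $\mu\ge0$, there is no clipping. Otherwise, since $h\le M/(1-U)$ throughout, the run of $m$ tokens of weight $\mu$ in $s$ resets the cell to 0.

It remains to treat $U<0$, where $0\le h\le M$ throughout.

- **$\mu+UM\ge0$.** There is no clipping.
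- **$M+U\mu\le0$.** Any two tokens lead from 0 back to 0. Our strings have even length, so the final value is 0.
- **$\mu+UM<0<M+U\mu$.** A token of weight $M$ followed by one of weight $\mu$ maps $h$ to $\min(\mu,\ \mu+UM+U^2h)^+$. If $\mu\le0$, this is 0. Otherwise it lies in $[0,\mu]$, and the affine function $\mu+UM+U^2h-h$ is negative at both ends of that interval. Each further such pair then lowers the value by at least a fixed positive amount, or sets it to 0. The string $(\langle\rangle)^m$ contains $m-1$ consecutive such pairs, so it resets the cell. □

*Proof of Theorem 13.* A cell satisfying the CICs holds the value $a_ic(x)$. The first assertion therefore implies the second, with $A=\{h:h_i=0\}$. The second implies the third.

Suppose that the third holds and the first fails. The strings $u\,z(i,q)\,s$ of Lemma 14 are balanced, and they lie in $L$ exactly when $q_i=0$. Hence $f_i+g_q\in A$ exactly when $q_i=0$. Since $N$ is arbitrary, $A$ is not tame, a contradiction. □

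## 4 Effect of Dropping the Hypotheses

### 4.1 Counterexamples

**Example 15** (The norm bound is optimal). For $0<\eta<1$, take
$$U=\begin{pmatrix}1&\eta\\0&0\end{pmatrix},\qquad a=(1-\eta,1),\qquad b=(-1,-1).$$
Induction gives $h_1+\eta h_2=c$, so the network accepts and separates $L$. The fixed vectors of $U^\top$ are the multiples of $(1,\eta)$, and $(1,\eta)\cdot(a+b)=-\eta$. There is thus no indicator, although $\|U\|=\sqrt{1+\eta^2}$ is arbitrarily close to 1.

**Example 16** (Theorem 5(a) cannot require $\ell\ge0$). Let $U$ be the orthogonal projection onto the span of $f=(0,1,1)$ and $g=(1,-\frac12,\frac12)$. Take $a=f+g$ and $b=f-g$. By induction, $Uh(x)=rg+|x|f$ with $c(x)-\frac12\le r\le c(x)$. Indeed, cells 2 and 3 are never clipped, and a token replaces $r$ by $r\pm1$, divided by 3 if negative.

Cell 1 is therefore 0 on $L$ and at least $\frac12$ elsewhere, so the network separates $L$. Its indicators are the positive multiples of $g$, which have a negative entry.

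**Example 17** (A bounded excitatory counter). Take
$$U=\begin{pmatrix}1/2&1/2\\2&2\end{pmatrix},\qquad a=(1/2,-2),\qquad b=(-1,-1).$$
Induction gives $h_1+h_2=1-2^{-c}$. The network accepts $L$ and violates Theorem 10(i).

### 4.2 Undecidability

**Theorem 18.** *Whether a ReLU RNN with rational weights accepts $L$ is undecidable in each of the following classes:*

1. *unbounded excitatory networks,*
2. *strongly connected excitatory networks,*
3. *unbounded strongly connected networks with exactly one negative recurrent weight,*
4. *non-expansive Counting networks.*

By items 1–3, no computable conditions can replace Theorem 10(i) once any of its three hypotheses is dropped. By item 4, the requirement in Theorem 5(c) that $h$ vanish on $L$ cannot be replaced by a computable one.

*Proof.* A probabilistic automaton on letters $1,\dots,n$ consists of rational column-stochastic matrices $M_1,\dots,M_n$, a rational initial distribution $\pi$ and a set of final states. Given also a rational $\theta\in(0,1)$, it is undecidable whether some word is accepted with probability greater than $\theta$ [Paz, 1971, Rote, 2024].

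We build an excitatory network $\mathcal S$. An *opening* cell has $b_i=-2$, and a *closing* cell has $a_i=-2$. What a cell *receives* is its entry of $Uh$. All unspecified weights are 0.

- There are opening cells $t_1,\dots,t_{n+2}$. Cell $t_1$ has input weight 1 on $\langle$, and $t_{j+1}$ receives $t_j$.
- There are vectors of cells $y_0,\dots,y_{n+1}$, each indexed by the states of the automaton. The cells of $y_0$ are closing and the others are opening. The vector $y_{j+1}$ receives $y_j$, and $y_0$ receives $\pi t_{n+2}+\sum_{j=1}^nM_jy_{j+1}$.
- A cell $e$ has both input weights $-\theta$, and receives the sum of the final-state entries of $y_0$.
- A cell $g$ receives $e+g$.

The following facts hold by simultaneous induction. Cell $t_j$ is 1 if the input ends in $\langle^j$, and 0 otherwise. The vector $y_j$ is zero unless the input ends in $\rangle\langle^j$, so at most one term received by $y_0$ is non-zero. Each $y_j$ is zero or the distribution of the automaton after some word. Moreover, the distribution after $j_1\cdots j_r$ appears in $y_0$ on the input
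$$\langle^{n+2}\rangle\,\langle^{j_1+1}\rangle\cdots\langle^{j_r+1}\rangle.$$

The vector $y_0$ is zero unless the input ends in $\langle\langle\rangle$. No string of $L$ ends in $\langle$ or $\langle\langle\rangle$, so all $t_j$ and $y_j$ vanish on $L$.

If no word exceeds $\theta$, then $e$ and $g$ are always 0, and the state of $\mathcal S$ vanishes on $L$. Otherwise $g$ becomes positive on some input. It stays positive on all extensions of that input, and one of these lies in $L$. Hence, if we place $\mathcal S$ beside a network accepting $L$, the result accepts $L$ exactly when no word exceeds $\theta$. We obtain the four classes as follows.

1. Place $\mathcal S$ beside the single cell $(U,a,b)=(1,1,-1)$.
2. Place $\mathcal S$ beside Example 17. Add a cell connected with weight 1 to and from every other cell, with both input weights $-d$, where $d$ is the total width. Until $g$ becomes positive, all activations are at most 1, so the new cell stays at 0. Once positive, $g$ still stays positive.
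3. Add the same cell to the network of item 1, but give weight $-1$ to its incoming connection from the counter cell. The argument of item 2 applies.
4. In the network of item 1, set the input weights of $e$ to 0 and subtract $\theta$ from every weight from $y_0$ to $e$. This changes no activation. Then multiply the recurrent matrix of $\mathcal S$ by a rational in $(0,1)$ that makes its norm at most 1. Each of $t_j,y_j,e,g$ is thereby multiplied by a positive factor of at most 1, depending on the input. The same cells vanish as before. □

## 5 Discussion and Conclusions

We have shown that the CICs extend well beyond a single cell. Under the norm bound commonly used to prevent exploding gradients, no width and no readout gives counting with a margin unless the conditions hold exactly along some direction. In an unbounded, strongly connected excitatory network, acceptance requires one equation $b_i=-(Ua)_i$ for every cell. In a layer of independent cells, one cell has to count on its own.

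Our results assume exact arithmetic and concern the correctness of weights rather than their learnability. Theorem 18 rules out a computable characterisation of all ReLU RNNs, but two narrower questions remain open. We do not know whether a non-expansive network can accept $L$ without separating it. It would also be useful to bound the length of the first misclassified string in terms of a network's distance from the CICs.
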